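# Determining a generalized Nash Fairness solution for a fixed number of linear 0/1 objectives: an oracle dichotomy and strongly polynomial column generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Baiou and Nguyen defined generalized Nash Fairness ($\rho$-$NF$) solutions for two objectives, each maximized or minimized, and asked about the complexity of their weighted-sum approach for linear objectives. We consider any fixed number of positive affine objectives over an arbitrary set $\mathcal X\subseteq\{0,1\}^m$, accessed through a weighted-sum oracle. The task is to find one $\rho$-$NF$ solution. A lottery is allowed only for those weights for which a pure solution may fail to exist.

We show that one integer $\nu$, read from the importance weights, decides the complexity. If $\nu\le2$, the task is strongly polynomial in a real-number model with roots of bounded degree. If $\nu\ge3$, every deterministic algorithm needs $2^{\Omega(m)}$ oracle calls.

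The positive results rest on a general theorem. Column generation with a fixed number $d$ of rows, and with columns affine in a 0/1 vector, stops after $O((m\log m)^d)$ iterations, whatever the coefficients. It assumes that all columns are kept, pricing is exact up to a constant factor, and ties between dual solutions are broken by a fixed convex rule. This bound is tight for every $d$.

*Keywords:* Multi-Objective Discrete Optimization, Generalized Nash Fairness solution, Strongly polynomial algorithm, Column generation, Oracle complexity

## 1. Introduction

In Multi-Objective Discrete Optimization (MODO), the Pareto set is often too large to list, while a weighted sum of the objectives is easy to optimize. Nguyen, Baiou and Nguyen [1] use proportional fairness to select among the Pareto-optimal solutions of a bi-objective problem. They compute these $\rho$-$NF$ solutions by Newton-like algorithms, and they leave open the complexity for combinatorial problems with linear objectives.

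One case is classical. When one objective is maximized, the other is minimized and $\rho=1$, their iteration is Dinkelbach's method [2]. Radzik [3] proved that it is strongly polynomial over every set $\mathcal X\subseteq\{0,1\}^m$. Wang, Yang and Zhang [4] obtained the bound $O(m^2\log m)$, and Dadush, Koh, Natura and Végh [5] obtained $O(m\log m)$ for a look-ahead variant. Jüttner [6] proved a strongly polynomial bound for the related Lagrangian iteration with one side constraint.

With several parameters, the classical strongly polynomial algorithms use parametric search [7, 8, 9], which simulates the comparisons inside the solver. The usual methods that treat the solver as a black box are Kelley's cutting-plane method [10] and its dual, column generation [11]. Their standard iteration bounds depend on the data and on the accuracy (see [12]).

In this paper, we determine for which weights a $\rho$-$NF$ solution can be found efficiently with a black-box solver. Give each objective a weight $\rho_i$, positive if it is maximized and negative if it is minimized. Append $\rho_0=-\sum_{i\ge1}\rho_i$, and let $\mu$ and $\nu$ be the numbers of positive and negative entries in the resulting list. For a fixed number of positive affine objectives, we prove the following.

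- If $\nu=1$, a direct extension of Dinkelbach's method needs $O((m\log m)^\mu)$ calls (Theorem 3). The bound is tight for this method when $\rho_0=0$ (Theorem 6).
- If $\nu=2$, the problem is nonconvex but still strongly polynomial (Theorem 4).
- If $\nu\ge3$, every deterministic weighted-sum algorithm needs exponentially many calls (Theorem 5).

The algorithms return a pure solution when $\mu=1$, which is exactly when one is guaranteed to exist (Theorem 1). Otherwise they return a lottery. All cases of [1] have $\nu\le2$. We seek one solution, whereas [1] enumerates all pure solutions. Our main tool is Theorem 2, which extends Radzik's theorem to column generation with any fixed number of rows.

For lotteries and minimized objectives, the $\rho$-$NF$ condition is the critical-point condition that Bogomolnaia et al. [13] associate with the competitive division of chores. That problem is CLS-complete when the number of agents is part of the input [14, 15]. Our lower bound concerns a fixed number of objectives and is derived from a theorem of Vavasis [16].

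We use the following notation and model. The set $\mathcal X\subseteq\{0,1\}^m$ is nonempty and $m\ge2$. The objectives $P_1,\dots,P_k$ are affine, have real coefficients and are positive on $\mathcal X$. We put $P_0\equiv1$ and
$$\mathcal S=\{(P_0(x),\dots,P_k(x)):x\in\mathcal X\}.$$
Given a real vector $w$, the *oracle* returns a point of $\mathcal S$ maximizing $w\cdot z$. An *operation* is an arithmetic operation, a comparison, or the extraction of the real roots of a polynomial whose degree is bounded in terms of $k$. An algorithm is *strongly polynomial* if, for fixed $k$, its numbers of calls and operations are bounded by a polynomial in $m$ alone.

Section 2 defines the solutions and settles their existence. Section 3 proves the bound on column generation. Section 4 establishes the dichotomy. Section 5 gives a worst-case example, and Section 6 concludes.

## 2. Definition and existence of $\rho$-$NF$ solutions for MODO

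### *2.1. Definition*

Let $\rho_1,\dots,\rho_k$ be nonzero. Proportional fairness at $z^*$ requires $\sum_{i\ge1}\rho_i(z_i-z_i^*)/z_i^*\le0$ for every alternative $z$. The constant objective $P_0$ makes this condition homogeneous.

**Definition 1.** *A point $z^*\in\operatorname{conv}\mathcal S$ is a $\rho$-$NF$ solution if*
$$\sum_{i=0}^k\rho_i\frac{z_i}{z_i^*}\le0,\qquad\forall z\in\mathcal S.\tag{1}$$
*It is pure if $z^*\in\mathcal S$.*

For $k=2$, the pure solutions are those of [1]. In the table, $\rho$ is the scalar parameter used there.

| Case in [1] | $(\rho_0,\rho_1,\rho_2)$ | $\mu$ | $\nu$ |
|---|---|---|---|
| Max-Max | $(-\rho-1,\rho,1)$ | 2 | 1 |
| Max-Min, $\rho<1$ | $(1-\rho,\rho,-1)$ | 2 | 1 |
| Max-Min, $\rho=1$ | $(0,1,-1)$ | 1 | 1 |
| Max-Min, $\rho>1$ | $(1-\rho,\rho,-1)$ | 1 | 2 |
| Min-Min | $(\rho+1,-\rho,-1)$ | 1 | 2 |

Let $I=\{i\ge0:\rho_i>0\}$. From now on, we scale the weights so that $\sum_{i\in I}\rho_i=1$.

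### *2.2. Existence*

**Theorem 1.** *A $\rho$-$NF$ solution always exists. A pure one exists in every instance if and only if $\mu=1$.*

*Proof.* Inequality (1) is the first-order condition at a maximizer of $\sum_i\rho_i\log z_i$ over $\operatorname{conv}\mathcal S$.

Suppose that $I=\{j\}$, and let $z^*$ maximize the same function over $\mathcal S$. As in [1], the weighted AM–GM inequality gives
$$\frac{z_j}{z_j^*}\le\prod_{i\ne j}\Big(\frac{z_i}{z_i^*}\Big)^{-\rho_i}\le\sum_{i\ne j}(-\rho_i)\frac{z_i}{z_i^*},\qquad\forall z\in\mathcal S.$$

If $\mu\ge2$, choose $h\ne0$ supported on $I$ with $\rho\cdot h=0$. Let $\mathcal S$ consist of the all-ones vector and $(e^{h_i-h_0})_i$. For both signs,
$$\sum_i\rho_ie^{\pm h_i}=\sum_i\rho_i(e^{\pm h_i}-1\mp h_i)>0.$$
Hence neither point satisfies (1). □

## 3. Strongly polynomial bounds for 0/1 data

### *3.1. Orders of magnitude*

The *scale* of a real number $u\ne0$ is $\lfloor\log_2|u|\rfloor$. A lemma of Goemans, reported in [3], says that the signed sums $c\cdot v$, for fixed $c\in\mathbb R^M$ and $v\in\{-1,0,1\}^M$, have $O(M\log M)$ scales. We need a geometric version. Throughout, $M\ge2$.

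**Lemma 1.** *Let $v_1,\dots,v_N\in\{-1,0,1\}^M$ and $K_t=\operatorname{conv}\{\pm v_1,\dots,\pm v_t\}$. Then $\{1,\dots,N\}$ splits into at most $2M$ intervals $[a,b]$ with $K_b\subseteq M^2K_a$.*

*Proof.* Take the vectors $v_t$ that lie outside the span of their predecessors. Complete them with unit vectors to a basis $A$ of $\mathbb R^M$. Let $D_t$ be the largest absolute determinant of $M$ vectors from $A\cup\{v_1,\dots,v_t\}$. By integrality and Hadamard's inequality, $1\le D_t\le M^{M/2}$.

Both $\dim K_t$ and $\lfloor\log_MD_t\rfloor$ are nondecreasing. Thus the indices split into at most $3M/2+1\le2M$ intervals on which both are constant.

Let $[a,b]$ be such an interval and $V=\operatorname{span}K_a$. The members of $A$ outside $V$ form a basis modulo $V$, and all other candidates at time $a$ lie in $V$. A basis attaining $D_a$ therefore consists of these members and a basis of $V$ chosen from $v_1,\dots,v_a$. For $t\le b$, Cramer's rule expresses $v_t\in V$ in the latter basis with coefficients of absolute value at most $D_b/D_a<M$. Hence $v_t\in M^2K_a$. □

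**Lemma 2.** *Let $q_1,\dots,q_N\in\mathbb R^n$ be images of vectors of $\{-1,0,1\}^M$ under one linear map. Suppose that linear forms $\psi_1,\dots,\psi_N$ satisfy*
$$\psi_s(q_s)=1,\qquad|\psi_s(q_t)|\le\Gamma\ \text{ for }t\le s,\qquad\psi_s(q_t)\le0\ \text{ for }t>s.$$
*Then $N\le2M(1+2n\log_2M)(4n\Gamma+1)^n$.*

*Proof.* Consider an interval $[a,b]$ given by Lemma 1. On it, the span of $q_1,\dots,q_t$ is a fixed space of dimension $e\le n$. Let $\Delta_t$ be the largest absolute determinant, in this space, of $e$ vectors among $q_1,\dots,q_t$. Multilinearity gives $\Delta_b\le M^{2e}\Delta_a$. So $[a,b]$ splits into at most $1+2n\log_2M$ subintervals on which $\Delta_t$ varies by a factor less than 2.

In one subinterval, use as coordinates a basis attaining $\Delta_t$ at its first index. By Cramer's rule, all vectors of the subinterval lie in $[-2,2]^e$. For $s<t$ in the subinterval, $|\psi_s|\le\Gamma$ on the basis, so
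$$1\le\psi_s(q_s-q_t)\le n\Gamma\|q_s-q_t\|_\infty.$$
The cube contains at most $(4n\Gamma+1)^n$ points with this separation. □

We use real quantifier elimination [17]: every first-order formula over the ordered field $\mathbb R$ is equivalent to a Boolean combination of sign conditions on finitely many integer polynomials. In particular, a fixed formula can be decided, and a witness found, in $O(1)$ operations.

**Lemma 3.** *Fix a first-order formula $\Phi(u;a_1,\dots,a_r)$. Let $c\in\mathbb R^M$, and let each $a_i$ range over the signed sums $c\cdot v$. Let $U$ be the union of those sets $\{u:\Phi(u;a)\}$ that are finite. Then the nonzero elements of $U$ have $M^{O(1)}$ scales, with constants depending only on $\Phi$.*

*Proof.* An element $u\ne0$ of such a finite set is a root of one of the polynomials given by quantifier elimination, say $\sum_jf_j(a)u^j$, with not all $f_j(a)$ zero. Otherwise all signs would be constant near $u$.

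The two largest terms of this vanishing sum are nonzero and within a constant factor of each other. Hence, for some $i\ne j$,
$$\log_2|u|=\frac{\log_2|f_i(a)|-\log_2|f_j(a)|}{j-i}+O(1).$$
Expanding the monomials writes $f_j(a)$ as a signed sum from a list of $M^{O(1)}$ numbers that does not depend on $a$. By Goemans's lemma, each $f_j(a)$ has $M^{O(1)}$ scales. □

### *3.2. Cutting planes and column generation*

For $x\in\mathcal X$, let $\ell_x$ be an affine function on $\mathbb R^d$ whose coefficients are affine in $x$. Let $\Omega\subseteq\mathbb R^d$ be convex, let $\varphi$ be a finite list of convex functions on $\Omega$, and let $\kappa\ge1$.

**Theorem 2.** *Suppose that points $y^1,\dots,y^N$ and cuts $\ell_1,\dots,\ell_N\in\{\ell_x:x\in\mathcal X\}$ satisfy, for every $t$:*

1. *$y^t$ is the unique lexicographic minimizer of $\varphi$ over $\{y\in\Omega:\ell_i(y)\le0,\ \forall i<t\}$;*
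2. *$\ell_t(y^t)>0$, and $\ell_x(y^t)\le\kappa\,\ell_t(y^t)$ for all $x\in\mathcal X$.*

*Then $N\le(Cm\log m)^d$, where $C$ depends only on $d$ and $\kappa$.*

*Proof.* We attach a certificate with at most $d$ cuts to each iteration. We then show that few cuts ever carry the largest multiplier of a certificate.

**Step 1: certificates.** We claim that for each $t<N$ there are $\lambda_1^t,\dots,\lambda_t^t\ge0$, at most $d$ of them nonzero, such that
$$\sum_{i\le t}\lambda_i^t\ell_i(y^j)>0,\qquad\forall j\le t.\tag{2}$$

The set $\{y\in\Omega:\varphi(y)\le_{\rm lex}\varphi(y^t)\}$ is convex and contains $y^1,\dots,y^t$. By condition 1, its only point satisfying the first $t-1$ cuts is $y^t$, which violates $\ell_t$. Thus every point of $\operatorname{conv}\{y^1,\dots,y^t\}$ violates one of the first $t$ cuts. The minimax theorem for the matrix $(\ell_i(y^j))_{i,j\le t}$ gives nonnegative multipliers satisfying (2).

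Now maximize the constant term among all nonnegative combinations of these cuts having the same linear part. This linear program has $d$ equality constraints. It is bounded, because $y^{t+1}$ satisfies all $t$ cuts. A basic optimal solution proves the claim. Taking $j=t$ in (2) also shows that $\lambda_t^t>0$.

**Step 2: leaders.** Fix an interval $J=[a,b]\subseteq[1,N-1]$. For each $t\in J$, choose an index $i\in[a,t]$ maximizing $\lambda_i^t$, and call it a *leader* of $J$.

For $j\in[a,t]$, the terms of (2) with index below $a$ are nonpositive, so they can be dropped. Condition 2 bounds the other terms from above. Dividing by $\lambda_i^t>0$ gives
$$-(d-1)\kappa\,\ell_j(y^j)\le\ell_i(y^j)\le\kappa\,\ell_j(y^j).\tag{3}$$
In particular, (3) holds for all $j\in[a,i]$.

List the distinct leaders as $i_1>i_2>\cdots$. Regard $q_s=\ell_{i_s}$ as a vector of $\mathbb R^{d+1}$, and put
$$\psi_s(\ell)=\ell(y^{i_s})/\ell_{i_s}(y^{i_s}).$$
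By (3) and condition 1, Lemma 2 applies with $M=m+1$, $n=d+1$ and $\Gamma=d\kappa$. Hence every interval has at most $R=O(m\log m)$ leaders.

**Step 3: induction.** Define the *width* of $J$ as the maximum, over $t\in J$, of the number of indices $i\in[a,t]$ with $\lambda_i^t>0$. A nonempty interval has width between 1 and $d$.

Deleting the leaders of $J$ leaves at most $R+1$ intervals. Each has smaller width than $J$, since for each of its indices $t$ the leader chosen for $t$ is no longer counted. Let $L(w)$ be the greatest length of an interval of width at most $w$. Then
$$L(0)=0,\qquad L(w)\le R+(R+1)L(w-1).$$
Consequently, $N-1\le L(d)\le(R+1)^d-1$. □

**Corollary 1.** *Consider a linear program with a finite optimum,*
$$\min\Big\{\sum_{x\in\mathcal X}c(x)\lambda_x:\ \sum_{x\in\mathcal X}a(x)\lambda_x=b,\ \lambda\ge0\Big\},$$
*where the number $d$ of rows is fixed and $a,c$ are affine. Start column generation from a feasible restricted master and keep all columns. Price at the optimal dual solution of least Euclidean norm, and add a column of most negative reduced cost. Then the method stops after $O((m\log m)^d)$ iterations.*

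*Proof.* Apply Theorem 2 with $\ell_x(y)=a(x)\cdot y-c(x)$ and $\varphi(y)=(-b\cdot y,\|y\|^2)$. The initial columns define $\Omega$. □

A convexity row, if present, is counted in $d$. The corollary covers, for example, the Dantzig–Wolfe relaxation of any linear 0/1 problem with a fixed number of linking constraints.

## 4. Determining a $\rho$-$NF$ solution for MODO

Put $d=\mu=|I|$. Let $Q$ be a linear form that is positive on $\mathcal S$, and let $\emptyset\ne T\subseteq\mathcal S$. A point $z\in\operatorname{conv}T$ is *$Q$-fair for $T$* if
$$\sum_{i\in I}\rho_i\frac{z_i'}{z_i}\le\frac{Q(z')}{Q(z)},\qquad\forall z'\in T.\tag{4}$$
Equivalently, $y(z)=(\rho_iQ(z)/z_i)_{i\in I}$ is feasible for the master problem
$$\max\Big\{\sum_{i\in I}\rho_i\log y_i:\ y>0,\ \ y\cdot z_I'\le Q(z'),\ \forall z'\in T\Big\}.\tag{5}$$

**Lemma 4.** *Problem (5) has a unique solution $y_T$. Some convex combination of at most $d$ points of $T$ is $Q$-fair for $T$. Every $Q$-fair point $z$ satisfies $y(z)=y_T$ and maximizes $\prod_{i\in I}z_i^{\rho_i}/Q(z)$ over $\operatorname{conv}T$.*

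*Proof.* The feasible set is nonempty and bounded. The objective is strictly concave and tends to $-\infty$ when a coordinate tends to zero. So $y_T$ exists and is unique.

By the KKT conditions and Carathéodory's theorem, $(\rho_i/y_{T,i})_i=\sum\lambda_{z'}z_I'$, where $\lambda\ge0$ is supported on at most $d$ tight constraints. Put $\Lambda=\sum\lambda_{z'}$ and $z=\sum\lambda_{z'}z'/\Lambda$. Then $y_{T,i}z_i=\rho_i/\Lambda$ and $Q(z)=y_T\cdot z_I=1/\Lambda$. Hence $y(z)=y_T$, and $z$ is $Q$-fair.

Conversely, let $z$ be $Q$-fair. Every feasible $y$ satisfies
$$\sum_{i\in I}\rho_i\,y_i/y_i(z)=y\cdot z_I/Q(z)\le1.$$
By AM–GM, $y(z)$ is optimal. Finally, (4) extends to $z'\in\operatorname{conv}T$, and applying AM–GM to its left side proves the last assertion. □

### *4.1. The case $\nu=1$*

Let $Q$ be the coordinate with negative weight. Then the $\rho$-$NF$ solutions are exactly the $Q$-fair points for $\mathcal S$.

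**Algorithm 1** Procedure *SOLVE*

**Input:** A nonempty set $T\subseteq\mathcal S$ and a form $Q$ positive on $\mathcal S$.
**Output:** A $Q$-fair point for $\mathcal S$. The set $T$ is enlarged in place.

1. Compute a $Q$-fair point $z$ for $T$, supported on at most $d$ points.
2. Call the oracle to find $z'\in\mathcal S$ maximizing $y(z)\cdot z_I'-Q(z')$.
3. If the maximum is nonpositive, return $z$. Otherwise, add $z'$ to $T$ and go to 1.

**Theorem 3.** *For fixed $k$, Algorithm 1 makes $O((m\log m)^\mu)$ oracle calls. When $\nu=1$ and it starts from one point, it finds a $\rho$-$NF$ solution in strongly polynomial time. The solution is pure if $\mu=1$.*

*Proof.* Apply Theorem 2 with the cuts $y\cdot z_I'-Q(z')$ and $\varphi(y)=-\sum_{i\in I}\rho_i\log y_i$. The stopping test is (4) for $\mathcal S$.

For line 1, enumerate the subsets $B\subseteq T$ of size at most $d$. Find a $Q$-fair point for each $B$ in $O(1)$ operations, using the fixed formula (4), and test it against $T$. By Lemma 4, some $B$ has $y_B=y_T$, and every fair point for that $B$ passes. □

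For $k=2$ and $\rho_0=0$, Algorithm 1 is Dinkelbach's method.

### *4.2. The case $\nu=2$*

#### *4.2.1. General idea of the algorithm*

Let the negative weights be $\rho_a=-\sigma_a$ and $\rho_b=-\sigma_b$, so that $\sigma_a+\sigma_b=1$. For $t\in[0,1]$, define
$$Q_t(z)=(1-t)z_a+tz_b,\qquad G(t,z)=\sigma_b(1-t)z_a-\sigma_atz_b.$$
If $G(t,z)=0$, then $Q_t(z')/Q_t(z)=\sigma_az_a'/z_a+\sigma_bz_b'/z_b$. Thus a $Q_t$-fair point for $\mathcal S$ with $G(t,z)=0$ is a $\rho$-$NF$ solution.

Let $E(T)$ be the set of $t\in[0,1]$ for which some $Q_t$-fair point $z$ for $T$ has $G(t,z)=0$. When $d=1$, we also require $z\in T$. We call $z$ a *witness*. The set $E(T)$ is compact.

We maintain a bracket $[t^-,t^+]$ across which $G$ changes sign. Bisection would depend on the size of the coefficients. Instead, we probe values from $E(T)$ and add look-ahead steps, an idea taken from [5].

**Algorithm 2** Finding a $\rho$-$NF$ solution when $\nu=2$

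**Input:** An instance with $\nu=2$.
**Output:** A $\rho$-$NF$ solution.

Procedure *PROBE*$(t)$:

1. Set $z\leftarrow$ *SOLVE*$(T,Q_t)$.
2. If $t\in E(T)$, output a witness and stop the algorithm.
3. If $G(t,z)>0$, set $t^-\leftarrow t$. Otherwise, set $t^+\leftarrow t$.

Main procedure:

1. Let $T$ contain one point of $\mathcal S$. Run *PROBE*$(0)$ and *PROBE*$(1)$.
2. Set $\theta\leftarrow\min(E(T)\cap[t^-,t^+])$ and run *PROBE*$(\theta)$.
3. For each value $\theta'$ chosen in an earlier execution of line 2, run *PROBE*$(2\theta-\theta')$ if this number lies in the current interval $(t^-,t^+)$.
4. Go to 2.

#### *4.2.2. Proofs*

The first two probes set $t^-=0$ and $t^+=1$. In line 3 of *PROBE*, we have $G(t,z)\ne0$, since otherwise $z$ would be a witness.

**Lemma 5.** *The number $\theta$ is always defined. If it is an endpoint of the bracket, the algorithm stops. Every output is a $\rho$-$NF$ solution.*

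*Proof.* Maximize
$$H(t,z)=(1-t)^{\sigma_a}t^{\sigma_b}\,\frac{\prod_{i\in I}z_i^{\rho_i}}{Q_t(z)}$$
over $[t^-,t^+]\times\operatorname{conv}T$. For $0<t<1$, direct differentiation gives
$$\partial_t\log H(t,z)=\frac{G(t,z)}{t(1-t)Q_t(z)}.$$
The point found when probing $t^-$ lies in $\operatorname{conv}T$, maximizes $H(t^-,\cdot)$ by Lemma 4, and has $G>0$. Also $H(0,\cdot)=0$. Hence the maximum is not attained at $t^-$, and symmetrically not at $t^+$.

At an interior maximizing value $t$, take the $Q_t$-fair point $z$ of Lemma 4, which belongs to $T$ if $d=1$. Then $(t,z)$ maximizes $H$. So $G(t,z)=0$ and $t\in E(T)$.

After *SOLVE*$(T,Q_t)$, the vector $y_T$ satisfies the constraints of all points of $\mathcal S$. It therefore stays the same, for this $t$, when $T$ grows. By Lemma 4, every witness at $t$ is $Q_t$-fair for $\mathcal S$, which proves correctness. If $\theta$ is an endpoint, it has been probed before. Then *SOLVE* adds no point, and the test $\theta\in E(T)$ succeeds. □

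Call a value $\theta$ chosen in line 2 *unsuccessful* if its probe does not stop the algorithm.

**Lemma 6.** *The nonzero differences of unsuccessful values have at most $R=m^{O(1)}$ scales, with constants depending only on $k$.*

*Proof.* By Lemma 5, an unsuccessful $\theta$ is interior to its bracket. By minimality, it is a boundary point of the set $E(T)$ from which it was chosen.

For a $(k+1)$-tuple $B$ of points of $T$ and $z'\in T$, let $E(B,z')$ be the set of $t\in E(B)$ having a witness that also satisfies (4) for $z'$ and $Q_t$. By Lemma 4, all witnesses for given $B$ and $t$ have the same vector $y(z)$. Together with Carathéodory's theorem, this gives
$$E(T)=\bigcup_B\ \bigcap_{z'\in T}E(B,z').\tag{6}$$
Thus $\theta$ is a boundary point of some $E(B,z')$.

Each $E(B,z')$ is defined by one fixed first-order formula in $B$, $z'$ and $\rho$, so its boundary is finite. The differences between boundary points of two such sets form a finite set, again defined by a fixed formula. Its parameters are signed sums from a list of $O(km)$ numbers: the objective coefficients, the weights and 1. Lemma 3 applies. □

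**Theorem 4.** *For fixed $k$ and $\nu=2$, Algorithm 2 finds a $\rho$-$NF$ solution in strongly polynomial time. The solution is pure if $\mu=1$.*

*Proof.* In any finite initial part of the run, let $\theta_1<\dots<\theta_n$ be the unsuccessful values that became left endpoints. The decreasing numbers $D_j=\theta_n-\theta_j$, for $j<n$, have at most $R$ scales.

Suppose that $D_i,\dots,D_l$ have the same scale, and let $i<j\le l$. Since $D_i<2D_j$, the number $p=2\theta_j-\theta_i$ is less than $\theta_n$. After the round that chose $\theta_j$, the open bracket contains $\theta_n$. By line 3, it does not contain $p$. Hence $t^-\ge p$, and
$$\theta_{j+1}-\theta_i>2(\theta_j-\theta_i).$$
The numbers $\theta_j-\theta_i$, for $i<j\le l$, therefore have distinct scales. So $l-i\le R$, and $n\le R(R+1)+1$.

The same argument applies to right endpoints. There are thus $O(R^2)$ rounds and $O(R^4)$ probes. By Theorem 3, the number of calls and the size of $T$ are polynomial in $m$. Formula (6) computes $E(T)$ and its witnesses in polynomially many operations. □

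### *4.3. The case $\nu\ge3$*

Let $f:[0,1]^2\to\mathbb R$ have a 1-Lipschitz gradient. A point $u$ is *$\varepsilon$-stationary* if $-\nabla f(u)$ is within distance $\varepsilon$ of the normal cone of the square at $u$. Vavasis [16] (see also [18]) proved that every deterministic algorithm finding such a point needs $\Omega(\varepsilon^{-1/2})$ evaluations of $(f,\nabla f)$ in the worst case.

**Theorem 5.** *Fix weights with $\nu\ge3$. Every deterministic algorithm that finds a $\rho$-$NF$ solution, pure or not, needs $2^{\Omega(m)}$ weighted-sum calls in the worst case. This holds even if it knows the objective coefficients and has unlimited computation.*

*Proof.* We use such an algorithm to find an $\varepsilon$-stationary point of $f$. If $\|\nabla f(0)\|_\infty>2$, one partial derivative has constant sign. Bisection on an edge of the square then needs only $O(\log(1/\varepsilon))$ evaluations. We may therefore assume that $\|\nabla f\|\le5$ and $f(0)=0$.

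**Step 1: the instance.** Consider the plane of vectors $v$ supported on three negative indices and satisfying $\rho\cdot v=0$. The form $-\sum_i\rho_iv_iv_i'$ is positive definite on it. Since $\sum_i\rho_i=0$, replacing $v$ by $v-v_0\mathbf 1$ preserves both the equation and the form. So there is a linear map $A:\mathbb R^2\to\mathbb R^{k+1}$ with
$$(Au)_0=0,\qquad\rho\cdot Au=0,\qquad-\sum_i\rho_i(Au)_i(Au')_i=u\cdot u'.$$
Fix a vector $e$ with $e_0=0$ and $\rho\cdot e=1$. For a large integer $\beta$, put $h=2^{-\beta}$ and
$$z(u,s)=\mathbf 1+hAu+h^2se,\qquad\phi(u)=-\tfrac12\|u\|^2-\tfrac12f(u).$$
The map $z$ is affine and injective. The function $\phi$ is $\frac12$-strongly concave and has a $\frac32$-Lipschitz gradient.

For $u$ in the grid $(h\mathbb Z)^2\cap[0,1]^2$, let $s(u)$ be $\phi(u)$ rounded down to a multiple of $h^2/4$. Let $\mathcal S=\{z(u,s(u))\}$. Its points are positive for small $h$. Writing $u$ and $s$ in binary gives an instance with $m=4\beta+O(1)$, whose objective coefficients do not depend on $f$.

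**Step 2: simulating the oracle.** A call maximizes $p\cdot u+\tau s(u)$ over the grid, and we may assume that $\tau\in\{-1,0,1\}$. If $\tau=0$, a corner is optimal. If $\tau=-1$, every other grid point is the midpoint of two neighbors. Strong convexity gains at least $h^2/4$ at one of them, which exceeds the rounding error. Again a corner is optimal.

If $\tau=1$, let $\hat u$ maximize $g(u)=p\cdot u+\phi(u)$ over the square. Projected gradient ascent locates $\hat u$ within distance $h$ in $O(\beta)$ evaluations. A nearest grid point lies on every face containing $\hat u$, so its value is at least $g(\hat u)-3h^2/8$. On the other hand,
$$g(u)\le g(\hat u)-\tfrac14\|u-\hat u\|^2.$$
Hence the answer lies within $2h$ of $\hat u$, and $O(1)$ further evaluations determine it.

**Step 3: recovering a stationary point.** Let $z^*=z(u^*,s^*)$ be a $\rho$-$NF$ solution. Concavity gives $s^*\le\phi(u^*)$. For $z=z(u,s(u))$, expanding $1/z_i^*$ gives
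$$\sum_i\rho_i\frac{z_i-z_i^*}{z_i^*}=h^2\big[(u-u^*)\cdot u^*+s(u)-s^*+O(h)\big].$$
By (1), the function $\psi(u)=\phi(u)+u\cdot u^*$ is at most $\psi(u^*)+O(h)$ on the grid, and hence on the square.

Note that $\nabla\psi(u^*)=-\nabla f(u^*)/2$. Let $u^+$ be the projection of $u^*-\nabla f(u^*)/3$ onto the square. Then
$$\tfrac34\|u^+-u^*\|^2\le\psi(u^+)-\psi(u^*)=O(h).$$
The vector $-\nabla f(u^*)-3(u^+-u^*)$ lies in the normal cone at $u^+$. Thus $u^+$ is $O(\sqrt h)$-stationary.

By Vavasis's theorem, the number of calls is $\Omega(2^{\beta/4}/\beta)=2^{\Omega(m)}$. □

## 5. Illustrative example

We construct instances on which the bound of Theorem 3 is attained. They use the tightness of Goemans's lemma, which is known (see [19]). We include a short proof in the style of Lindström's coin-weighing construction [20].

**Lemma 7.** *For $M=2^r$, there is $c\in\mathbb R^M$ whose signed sums meet $[2^e,2^{e+1})$ for every integer $1\le e\le M(r/2+1)$.*

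*Proof.* Index the coordinates by $\xi\in\{-1,1\}^r$. The vectors $\chi_A=\prod_{i\in A}\xi_i$, for $A\subseteq\{1,\dots,r\}$, form a basis. List the subsets as $A_1,\dots,A_M$ by nondecreasing size, and put $e_s=\sum_{q\le s}(|A_q|+1)$. Define $c$ by $c\cdot\chi_{A_s}=2^{e_s}$.

For $L\subseteq A_s$, the vector
$$v=\chi_{A_s}\prod_{i\in L}\frac{1+\xi_i}2=2^{-|L|}\sum_{L'\subseteq L}\chi_{A_s\setminus L'}$$
has entries in $\{-1,0,1\}$, and $c\cdot v\in[2^{e_s-|L|},2^{e_s-|L|+1})$. The exponents $e_s-|L|$ cover the stated range. □

**Theorem 6.** *Fix $d\ge1$ and weights with $\mu=d$, $\nu=1$ and $\rho_0=0$. There are instances on which Algorithm 1, started from $d$ suitable points, makes $\Omega((m\log m)^d)$ calls. The bounds of Theorem 2 and Corollary 1 are also tight for every fixed $d$.*

*Proof.* **Step 1: the cuts.** Fix a power of two $K\ge64d$. Let $\mathcal J$ be the set of tuples $j=(j_1,\dots,j_r)$ of positive integers with $1\le r\le d$ and sum at most $n$. Put
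$$w_j=K^{4nr-2(j_1+\dots+j_{r-1})-j_r},\qquad\ell_j(u)=b_0-\sum_{q\le r}b_qu_q,$$
where the coefficients, which depend on $j$, satisfy
$$b_0/w_j\in[1,2),\qquad b_rK^{j_r}/w_j\in[1,2),\qquad b_qK^{j_q}/w_j\in[8,16)\quad(q<r).$$
The $d$ initial cuts are positive multiples of $1-u_q$.

By Lemma 7, each coefficient can be encoded linearly by $2M$ binary variables, with $n=\Theta(M\log M)$. Thus $m=2M(d+1)$ and $|\mathcal J|\ge\binom nd=\Omega((m\log m)^d)$.

**Step 2: the run.** First let the master minimize $(u_1,\dots,u_d)$ lexicographically, and always add the most violated cut. For $s\in\mathbb Z_{\ge0}^d$, write $j^{(r)}=(s_1+1,\dots,s_r+1)$. We show by induction that at each iteration there is an $s$ such that:

- the added tuples of length $r$ are those lexicographically smaller than $j^{(r)}$;
- if $s_r\ge1$, then $(s_1+1,\dots,s_{r-1}+1,s_r)\in\mathcal J$.

Initially, $s=0$. In such a state, the master solution satisfies
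$$K^{s_r}/4\le u_r\le2K^{s_r}.\tag{7}$$
We prove (7) by induction on $r$. A cut of length $r$ with $j_q\le s_q$ for some $q<r$ is already satisfied, because $b_qu_q\ge2w_j$. Every other added cut of length $r$ has $j_q=s_q+1$ for $q<r$ and $j_r\le s_r$. For it, $\sum_{q<r}b_qu_q\le32dw_j/K\le w_j/2$. It therefore imposes on $u_r$ a lower bound between $K^{j_r}/4$ and $2K^{j_r}$. If $s_r=0$, then $u_r=1$. This proves (7).

A violated tuple $j$ of length $r$ has not been added. By (7), it satisfies $j_q\ge s_q+1$ for $q<r$ and $j_r\ge s_r$. It follows that its sum is at least that of $j^{(r)}$, so $j^{(r)}\in\mathcal J$. It also follows that $w_j\le w_{j^{(r)}}/K$ unless $j=j^{(r)}$.

The violation of $j^{(r)}$ is at least $w_{j^{(r)}}/4$, while that of any $j$ is less than $2w_j$. Longer tuples have weights larger by a factor of at least $K$. So the unique most violated cut is $j^{(r)}$, for the largest $r$ with $j^{(r)}\in\mathcal J$.

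By maximality of $r$, all extensions of this tuple in $\mathcal J$ have already been added. The next state is therefore $(s_1,\dots,s_{r-1},s_r+1,0,\dots,0)$. The run ends only at $s_1=n$, when every cut has been added.

**Step 3: the objectives.** Each master solution is a vertex whose feasible directions are generated by finitely many lexicographically positive vectors. Hence, for small $\eta>0$, it is the unique minimizer of $\sum_q\eta^qu_q$. By duality, this gives the example for Corollary 1.

For the same reason, it is the unique maximizer of $\sum_q\rho_q\log(1-\eta^qu_q)$. Substitute $y_q=1-\eta^qu_q$. Each cut becomes $\sum_qP_qy_q-Q$, where
$$P_q=b_q\eta^{-q}\ge0,\qquad Q=\sum_qP_q-b_0>0,$$
and absent coefficients are zero. These objectives are linear in the binary variables.

Finally, keep $Q$ fixed and add a small positive constant to every $P_q$. The finitely many master solutions vary continuously with this constant. Each selected cut was violated and was the unique most violated one. So Algorithm 1 still adds all $|\mathcal J|$ cuts. □

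## 6. Conclusion

For a fixed number of positive affine objectives over a 0/1 set, the signs of $(\rho_0,\dots,\rho_k)$ decide both existence and complexity. A pure $\rho$-$NF$ solution is guaranteed exactly when one entry is positive. A deterministic weighted-sum algorithm with polynomially many calls exists exactly when at most two entries are negative, and it can then be made strongly polynomial. The analysis also gives the worst-case order $(m\log m)^d$ of column generation with $d$ rows, under the rules of Corollary 1.

Two questions remain. The exponent in Theorem 4 comes from quantifier elimination, and we have not optimized it. We also do not know whether another strongly polynomial algorithm can have an exponent independent of $k$.
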